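\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bP}{{\bf P}}
\newcommand{\bE}{{\bf E}}
\newcommand{\cE}{{\cal E}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\begin{center}
{\bf SHARP EXPONENTIAL BOUNDS FOR THE MAXIMUM}

\vspace{3mm}
{\bf OF SUMS OF LOG-CONCAVE RANDOM FIELDS}

\vspace{3mm}
{\bf VIA BALANCING WEIGHTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}

Suppose that a log-concave random field on a countable set exceeds a level $u$ somewhere with probability $e^{-L}$, $0<L<\infty$. We prove that the mean of $n$ independent copies exceeds the same level with probability at most $\bP(\cE_1+\dots+\cE_n>nL)$, where the $\cE_i$ are independent standard exponential variables. This bound is attained, and it involves no entropy, no dimension and no enlargement of the level. It comes from a reduction theorem: after a suitable weighting of the points, the maximum of the field is dominated by a single exponential variable, with no loss at the given level.

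\vspace{3mm}

{\it Key words:} Random fields, tail of the maximum, log-concave measures, sums of independent fields, Gr\"unbaum's inequality, Young--Fenchel transform, martingales.

\vspace{3mm}

{\it Mathematics Subject Classification (2020):} primary 60E15, 60G60; secondary 52A40, 60F10, 60G70.

\vspace{5mm}

{\bf 1. Introduction. Notations. Statement of the problem.}
Let $T$ be a finite or countable set and let $\xi(t)$, $t\in T$, be a real random field, not necessarily centered. (For a continuous field on a separable metric space, take a dense countable subset.) Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. For $u\in\R$ put
\[
Q(u)=\bP\Big(\sup_{t\in T}\xi(t)>u\Big),\qquad
Q_n(u)=\bP\Big(\sup_{t\in T}\frac1n\sum_{i=1}^n\xi_i(t)>u\Big). \tag{1}
\]
The field is called {\it log-concave} if all its finite-dimensional distributions are log-concave. Gaussian fields are examples, and so are linear fields built from independent exponential or uniform variables, or from a uniform point of a convex body.

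{\bf The problem is to find the largest possible value of $Q_n(u)$ for a log-concave field about which only the number $Q(u)$ is known.}

Let $Q(u)=e^{-L}$, $0<L<\infty$. The answer (Theorem 2) is
\[
Q_n(u)\ \le\ e^{-nL}\sum_{k=0}^{n-1}\frac{(nL)^k}{k!}\ \le\ e^{-n\,h(L)}, \tag{2}
\]
where $h(L)=L-1-\log L$ for $L\ge1$ and $h(L)=0$ for $L<1$. For all $n$ and $L$ the first inequality is an equality for an exponential variable. The bound decays with $n$ exactly when $Q(u)<1/e$, and $h(L)\sim L$ as $L\to\infty$.

A closed convex set in a separable Banach space is a countable intersection of half-spaces. So (2) has a geometric form: {\it among all log-concave laws and all closed convex sets of a given measure, in any dimension, the sample mean is most likely to leave the set in the case of the exponential law and a half-line.} Letting $n\to\infty$ gives Gr\"unbaum's inequality [8] for log-concave laws, so (2) is its finite-sample form. We also obtain the sharp bound for uniform distributions on convex bodies of a fixed dimension.

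Bounds for the maximum of a field, and of sums of its copies, in terms of covering numbers and generic chaining are given by Ostrovsky and Rogover [15], whose paper is our starting point, and by Talagrand [18]. For recent work in the log-concave setting see [9], [20]. Such bounds use the geometry of $T$, and they contain an entropy factor or a constant multiplying the level. Borell's lemma [3] and the Hoffmann-J{\o}rgensen inequality (see [11]) start from a single probability, but they too enlarge the level.

At an unchanged level, the closest earlier results known to us are these. For Gaussian fields the mean is a dilation of the field, and the Landau--Shepp inequality [10] applies. For symmetric log-concave laws and symmetric convex sets, Proschan [17] and Olkin and Tong [14] proved that averaging does not increase the probability of leaving the set, which gives no decay. If $T$ is one point, (2) follows from the classical comparison of a log-concave tail with a tangent exponential tail; see [2], [7], and [5] for the related bounds on the Cram\'er transform. To our knowledge (2) is new when $T$ has more than one point. The difficulty is that $\sup_t\xi(t)$ need not have a log-concave tail; see Example A.

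Our tool is Theorem 1. It splits the space into convex cells, one for each relevant point of $T$, on all of which a weighted maximum has the same hazard rate. Reduction to exponential laws on convex pieces is the idea of the localization method [12], and choosing the weights of a cell decomposition by convex minimization is familiar from semi-discrete transport [1], [13]. What we add is the balancing of the hazard rates. It produces one convex function, which can then be summed over independent copies.

Our hypothesis is stronger than that of [15]: we need log-concavity, or convex domination by a log-concave field (Example C). Also, (1) concerns means. For the sums $n^{-1/2}\sum_i\xi_i$ of [15] the corresponding level is $u\sqrt n$.

\vspace{5mm}

{\bf 2. Auxiliary facts.}
Let $0\le\kappa\le1$. A probability measure $\mu$ on $\R^N$ is {\it $\kappa$-concave} if
\[
\mu((1-\theta)A+\theta B)\ge\big[(1-\theta)\mu(A)^\kappa+\theta\mu(B)^\kappa\big]^{1/\kappa} \tag{3}
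\]
for all $\theta\in(0,1)$ and all compact $A,B$ of positive measure. For $\kappa=0$ the right side means $\mu(A)^{1-\theta}\mu(B)^\theta$; this is log-concavity. Every $\kappa$-concave measure is log-concave. By the Brunn--Minkowski inequality, the uniform distribution on a convex body in $\R^d$ is $1/d$-concave. A field is $\kappa$-concave if its finite-dimensional distributions are. A reader interested only in (2) may take $\kappa=0$ throughout.

We use three known facts.

{\bf 1.} (Borell [3], [4].) A log-concave measure other than a point mass has a log-concave density $f$ on the affine hull of its support. One may take $f$ positive and continuous on an open convex set $D$ and zero outside $D$; moreover $f(y)\le Ce^{-c|y|}$ for some $C,c>0$. Affine images of $\kappa$-concave measures are $\kappa$-concave.

{\bf 2.} (Pr\'ekopa [16].) If $g$ is log-concave on $\R\times\R^{d-1}$, then $z\mapsto\int g(z,y)\,dy$ is log-concave. Sums of independent log-concave vectors are log-concave.

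{\bf 3.} (Finner [6].) Let $g_1,\dots,g_r\ge0$ be functions of finitely many independent random elements, each element entering at most $m$ of the functions. Then $\bE\prod_j g_j^{1/m}\le\prod_j(\bE g_j)^{1/m}$.

For $s\in\R$ and $0<q<1$ put
\[
G_\kappa(s)=(1-\kappa s)_+^{1/\kappa},\quad L_\kappa(q)=\frac{1-q^\kappa}{\kappa};\qquad
G_0(s)=e^{-s},\quad L_0(q)=\log\frac1q .
\]
Then $G_\kappa(s)\le e^{-s}$, and
\[
q\,G_\kappa(q^{-\kappa}s)=G_\kappa(L_\kappa(q)+s). \tag{4}
\]
We write $\cE,\cE_1,\cE_2,\dots$ for independent variables with $\bP(\cE>s)=G_\kappa(s)$, $s\ge0$. Their law is $\kappa$-concave, and for $\kappa=0$ it is the standard exponential law.

\vspace{2mm}

{\bf Lemma 1.} {\it Let $\mu$ be $\kappa$-concave, $C$ a closed convex set, $g$ an affine function, and $H(s)=\mu(C\cap\{g>s\})$. If $H$ is differentiable at $0$ and $-H'(0)=H(0)>0$, then}
\[
H(s)\le H(0)\,G_\kappa(s),\qquad s\in\R .
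\]

{\bf Proof.} The sets $B_s=C\cap\{g>s\}$ satisfy $(1-\theta)B_s+\theta B_{s'}\subset B_{(1-\theta)s+\theta s'}$. By (3) and inner regularity, $H^\kappa$ (or $\log H$, if $\kappa=0$) is concave on the interval $\{H>0\}$. Hence it lies below its tangent at $0$. This tangent is $H(0)^\kappa(1-\kappa s)$, respectively $\log H(0)-s$. \hfill$\Box$

\vspace{2mm}

{\bf Lemma 2 (balancing weights).} {\it Let $\mu$ be a log-concave probability measure with a density on $\R^d$, and let $\ell_1,\dots,\ell_k$ be non-constant affine functions. Suppose that $q=\mu(\max_j\ell_j>0)<1$ and that each set
\[
A_j=\{\ell_j>0,\ \ell_i\le0\ \mbox{for all}\ i\ne j\}
\]
has measure $p_j>0$. Then there are $\lambda_1,\dots,\lambda_k>0$ such that the convex cells
\[
C_j=\{y:\ \lambda_j\ell_j(y)\ge\lambda_i\ell_i(y)\ \mbox{for all}\ i\}
\]
overlap only in null sets, and the functions $H_j(s)=\mu(C_j\cap\{\lambda_j\ell_j>s\})$ are differentiable at $0$ with}
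\[
-H_j'(0)=H_j(0)>0,\qquad j=1,\dots,k. \tag{5}
\]

{\bf Proof.} First let the positive weights be arbitrary. Since all $p_j>0$, no $\ell_i$ is a positive multiple of another $\ell_j$. So $\{\lambda_i\ell_i=\lambda_j\ell_j\}$ is a null set for $i\ne j$.

Take $f$ and $D$ from Fact 1. The image of $\mu|_{C_j}$ under $\ell_j$ has the density
\[
\rho_j(z)=\frac1{|\nabla\ell_j|}\int_{C_j\cap\{\ell_j=z\}}f ,
\]
where the integral is with respect to Lebesgue measure on the hyperplane (counting measure if $d=1$). By Facts 1 and 2, $\rho_j$ is finite and log-concave.

As $q<1$, there is a point of $D$ at which all $\ell_i<0$. As $p_j>0$, there is a point of $D$ at which $\ell_j>0$ and all other $\ell_i<0$. The segment joining them contains a point at which $\ell_j=0$ and all other $\ell_i<0$. A neighbourhood of that point lies in $C_j\cap D$. Thus $\rho_j$ is positive near $0$, and hence continuous at $0$.

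The section
\[
C_j\cap\{\ell_j=0\}=\{\ell_j=0,\ \ell_i\le0\ \mbox{for all}\ i\}
\]
{\it does not depend on the weights}. Neither, therefore, does $V_j:=\rho_j(0)\in(0,\infty)$. Since $H_j(s)=\int_{s/\lambda_j}^\infty\rho_j$, we have
\[
-H_j'(0)=V_j/\lambda_j. \tag{6}
\]

Now we choose the weights. Let $A=\{\max_j\ell_j>0\}$. For $w\in\R^k$ and $y\in A$ put
\[
g(w,y)=\log\max_j e^{w_j}\ell_j(y)-\log\max_j\ell_j(y),
\]
\[
J(w)=\int_A g(w,y)\,\mu(dy)+\sum_{j=1}^k V_je^{-w_j}.
\]
The function $g$ is $1$-Lipschitz in $w$ for the maximum norm, lies between $\min_jw_j$ and $\max_jw_j$, and equals $w_j$ on $A_j$. So $J$ is finite and continuous. With $w_j^-=\max(-w_j,0)$,
\[
J(w)\ge\sum_{j=1}^k\big(p_jw_j-w_j^-+V_je^{-w_j}\big).
\]
Each summand is bounded below and tends to $+\infty$ as $|w_j|\to\infty$. Therefore $J$ has a minimum point $w$. Put $\lambda_j=e^{w_j}$.

For almost every $y\in A$ the maximum of $\lambda_j\ell_j(y)$ is attained at only one index, and then $\partial g/\partial w_j=1_{C_j}(y)$. By dominated convergence,
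\[
0=\frac{\partial J}{\partial w_j}=\mu(C_j\cap A)-V_je^{-w_j}=H_j(0)-V_j/\lambda_j .
\]
Together with (6) this gives (5). \hfill$\Box$

\vspace{5mm}

{\bf 3. Main result.} Put
\[
T_u=\{t\in T:\ \bP(\xi(t)>u)>0\}.
\]
The points outside $T_u$ contribute to neither probability in (1).

\vspace{2mm}

{\bf Theorem 1.} {\it Let $\xi$ be a $\kappa$-concave field on a finite or countable set, $0\le\kappa\le1$. Suppose that $q=Q(u)\in(0,1)$, and put $L=L_\kappa(q)$. Then there are non-random weights $\lambda(t)\in(0,\infty)$, $t\in T_u$, such that the convex functional
\[
M(x)=L+\sup_{t\in T_u}\lambda(t)\,(x(t)-u)
\]
satisfies
\[
\bP(M(\xi)>s)\le G_\kappa(s),\qquad s\ge0, \tag{7}
\]
with equality at $s=L$.}

\vspace{2mm}

For $\kappa=0$, then, the event that the field exceeds $u$ is almost surely the event $\{M(\xi)>L\}$, and $M(\xi)$ is stochastically smaller than a standard exponential variable.

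\vspace{2mm}

{\bf Proof.} Equality at $s=L$ holds for any positive weights. Write $T_u=\{t_1,t_2,\dots\}$ and $Z_j=\xi(t_j)-u$. It is enough to find $\lambda_j\in(0,\infty)$ with
\[
\bP\Big(\sup_j\lambda_jZ_j>s\Big)\le q\,G_\kappa(s),\qquad s\in\R. \tag{8}
\]
Indeed, by (4) the weights $\lambda(t_j)=q^\kappa\lambda_j$ then satisfy (7).

{\sc Step 1.} Let $T_u$ have $N<\infty$ points. No $Z_j$ is constant, because a constant $Z_j$ would be positive and would force $q=1$. Identify the affine hull of the support of $(Z_1,\dots,Z_N)$ with $\R^d$. Then $Z_j=\ell_j(Y)$, where the $\ell_j$ are non-constant affine functions and $Y$ has a $\kappa$-concave law $\mu$ with a density. Let $D$ be as in Fact 1.

Choose a subset of indices, minimal under inclusion, for which the maximum of the $\ell_j$ is still positive with probability $q$. Renumber so that it is $\{1,\dots,k\}$. By minimality, $\ell_1,\dots,\ell_k$ satisfy the hypotheses of Lemma 2. Take the weights of that lemma and put $F=\max_{j\le k}\lambda_j\ell_j$. On $C_j$ we have $F=\lambda_j\ell_j$. So Lemma 1 gives, for all real $s$,
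\[
\mu(F>s)=\sum_{j=1}^kH_j(s)\le\sum_{j=1}^kH_j(0)\,G_\kappa(s)=q\,G_\kappa(s). \tag{9}
\]

{\sc Step 2.} We now give weights to the indices $k<j\le N$ without changing $F$ on $D$. By the choice of the subset, the open set $D\cap\{\ell_j>0,\ F<0\}$ has measure zero, so it is empty. Hence the plane convex set
\[
\{(\ell_j(y),r):\ y\in D,\ r\ge F(y)\}
\]
does not meet the open quadrant $\{(z,r):z>0,\ r<0\}$. Separating the two by a line gives $\alpha,\beta\ge0$, not both zero, with $\alpha\ell_j\le\beta F$ on $D$.

If $\beta=0$, then $\ell_j\le0$ on $D$, contrary to $t_j\in T_u$. If $\alpha=0$, then $F\ge0$ on $D$, contrary to $\mu(F<0)=1-q>0$. So $\lambda_j=\alpha/\beta$ is positive and finite, and $\lambda_j\ell_j\le F$ on $D$. Thus $\max_{j\le N}\lambda_jZ_j=F(Y)$ almost surely, and (9) becomes (8).

{\sc Step 3.} Let $T_u$ be infinite. The probability $\bP(\max_{j\le N}Z_j>0)$ lies in $(0,q]$. So Steps 1 and 2 give weights $\lambda^{(N)}_j$, $j\le N$, with
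\[
\bP\Big(\max_{j\le N}\lambda_j^{(N)}Z_j>s\Big)\le q\,G_\kappa(s)\le qe^{-s},\qquad s\in\R. \tag{10}
\]
Fix $j$, and choose $\varepsilon>0$ with $p=\bP(Z_j>\varepsilon)>0$. Taking $s=\varepsilon\lambda_j^{(N)}$ in (10) gives $\lambda_j^{(N)}\le\varepsilon^{-1}\log(1/p)$.

Next choose $\delta>0$ with $qe^\delta<1$. If $\lambda_j^{(N)}\to0$ along a subsequence, then $\bP(\lambda_j^{(N)}Z_j>-\delta)\to1$ along it, which contradicts (10) at $s=-\delta$.

A diagonal argument now gives a subsequence along which $\lambda_j^{(N)}\to\lambda_j\in(0,\infty)$ for every $j$. If $\sup_j\lambda_jZ_j>s$, then the event in (10) occurs for all large $N$ in the subsequence. Fatou's lemma yields (8). \hfill$\Box$

\vspace{2mm}

For $\kappa=0$, (7) implies
\[
\bE e^{\theta M(\xi)}\le\frac1{1-\theta},\qquad 0\le\theta<1. \tag{11}
\]
This shows that the exponential Chebyshev inequality, with a separate parameter at each point, gives the exact exponent for {\it each individual} log-concave field. Define the Young--Fenchel transform of the field by
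\[
\Phi^*(u)=-\log\ \inf_{\lambda(\cdot)\ge0}\ \bE\exp\Big(\sup_{t\in T_u}\lambda(t)(\xi(t)-u)\Big).
\]

{\bf Corollary.} {\it If $\xi$ is log-concave and $Q(u)=e^{-L}$ with $1<L<\infty$, then}
\[
Q(u)\ \le\ e^{-\Phi^*(u)}\ \le\ eL\cdot Q(u). \tag{12}
\]

{\bf Proof.} The left inequality is Chebyshev's. For the right one, multiply the weights of Theorem 1 by $\theta=1-1/L$. By (11) the expectation is then at most $e^{-\theta L}/(1-\theta)=eL\,e^{-L}$. \hfill$\Box$

\vspace{2mm}

The factor $eL$ is attained by a single exponential variable. So passing from one variable to an arbitrary log-concave field costs nothing in (12).

\vspace{5mm}

{\bf 4. Exponential bounds for sums of random fields.}
By an {\it averaging scheme} we mean a finite or countable set ${\cal A}$ of finitely supported sequences $a=(a_i)$ with $a_i\ge0$ and $\sum_ia_i=1$. Examples are one weighted mean, all running means, and all moving averages of a given length.

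\vspace{2mm}

{\bf Theorem 2.} {\it Let $\xi_1,\xi_2,\dots$ be independent copies of a field $\xi$ on a finite or countable set, and let $q=Q(u)\in(0,1)$.}

{\bf A.} {\it If $\xi$ is $\kappa$-concave, $0\le\kappa\le1$, and $L=L_\kappa(q)$, then for every averaging scheme ${\cal A}$
\[
\bP\Big(\sup_{a\in{\cal A}}\ \sup_{t\in T}\ \sum_ia_i\xi_i(t)>u\Big)\le
\bP\Big(\sup_{a\in{\cal A}}\ \sum_ia_i\cE_i>L\Big). \tag{13}
\]
Equality holds if $T$ is one point, $\xi=\cE$ and $u=L$. In particular, every log-concave field satisfies {\rm(2)}.}

{\bf B.} {\it Let $\xi$ be log-concave and $L=\log(1/q)>1$. Let $z$ be the root in $(0,1)$ of $z=q^{1-z}$. Then
\[
\bP\Big(\sup_{n\ge1}\ \sup_{t\in T}\ \frac1n\sum_{i=1}^n\xi_i(t)>u\Big)\le z. \tag{14}
\]
If in addition $\xi$ is centered, then for every $x\ge0$
\[
\bP\Big(\exists n\ge1:\ \sup_{t\in T}\sum_{i=1}^n\xi_i(t)>(n+x)u\Big)\le z\,e^{-(1-z)(L-1)x}. \tag{15}
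\]
Both bounds are attained by $\xi=\cE-1$, $u=L-1$.}

{\bf C.} {\it Let $\xi$ be log-concave and $Q_m(u)=e^{-L_m}$ with $0<L_m<\infty$. Then for all integers $n\ge m$}
\[
Q_n(u)\le\exp\Big(-\frac nm\,h(L_m)\Big). \tag{16}
\]

{\bf Proof.} {\sc Part A.} Take $M$ from Theorem 1. The variables $M_i=M(\xi_i)$ are independent, and by (7) each is stochastically smaller than $\cE$. Enlarging the probability space, we may assume that $M_i\le\cE_i$ for all $i$.

Outside one null set, $\xi_i(t)\le u$ for all $i$ and all $t\notin T_u$. So if $\sum_ia_i\xi_i(t)>u$, then $t\in T_u$ and
\[
0<\sum_ia_i\,\lambda(t)(\xi_i(t)-u)\le\sum_ia_i(M_i-L)\le\sum_ia_i\cE_i-L .
\]
This proves (13), and the case of equality is immediate.

For $\kappa=0$ and $a_1=\dots=a_n=1/n$, the right side of (13) is the gamma tail displayed in (2). The second inequality in (2) is Chebyshev's, with $\theta=1-1/L$ if $L>1$; it is trivial if $L\le1$.

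{\sc Part B.} The root exists and is unique, since $z\mapsto e^{L(z-1)}$ is strictly convex, is positive at $0$, and equals $1$ at $1$ with slope $L>1$. Put $W_n=\sum_{i\le n}(\cE_i-L)$. We recall the proof of the classical ruin formula
\[
\bP\Big(\sup_{n\ge1}W_n>y\Big)=z\,e^{-(1-z)y},\qquad y\ge0. \tag{17}
\]
With $\theta=1-z$, the sequence $e^{\theta W_n}$ is a martingale of mean $1$. Let $\tau$ be the first time at which $W_n>y$. By lack of memory, the overshoot is standard exponential given $\tau=n$. Hence
\[
1=\bP(\tau\le n)\,e^{\theta y}/z+\bE\big[e^{\theta W_n};\ \tau>n\big].
\]
The last term tends to $0$ by bounded convergence, since $W_n\to-\infty$. This gives (17).

Now (14) follows from (13) and (17) with $y=0$. If $\xi$ is centered, then for $t\in T_u$
\[
-\lambda(t)u=\bE\,\lambda(t)(\xi(t)-u)\le\bE\,\cE-L=1-L .
\]
So $\lambda(t)u\ge L-1$, and in particular $u>0$. If $\sum_{i\le n}\xi_i(t)>(n+x)u$, then $t\in T_u$ and
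\[
W_n\ge\sum_{i\le n}\lambda(t)(\xi_i(t)-u)>x\lambda(t)u\ge x(L-1).
\]
Apply (17) with $y=x(L-1)$. For $\xi=\cE-1$ and $u=L-1$, the events in (14) and (15) are exactly those in (17).

{\sc Part C.} We may assume $L_m>1$. The mean of $m$ copies of $\xi$ is a log-concave field by Fact 2. Let $M$ be its functional from Theorem 1.

Arrange $1,\dots,n$ on a circle, and let $\zeta_j$ be the mean of the $m$ consecutive fields starting with $\xi_j$. Each $\xi_i$ enters exactly $m$ of the $\zeta_j$, so $\sum_j\zeta_j=\sum_i\xi_i$. As in Part A, the event defining $Q_n(u)$ implies $\sum_jM(\zeta_j)>nL_m$ almost surely. By Fact 3 and (11),
\[
Q_n(u)\le e^{-\theta L_mn/m}\,\bE\prod_{j=1}^ne^{\theta M(\zeta_j)/m}
\le\Big(\frac{e^{-\theta L_m}}{1-\theta}\Big)^{n/m}.
\]
Take $\theta=1-1/L_m$. \hfill$\Box$

\vspace{2mm}

Since $z\sim q$ as $q\to0$, (14) says that when $q$ is small, the running mean is hardly more likely ever to exceed the level than the first observation is. Part C says that once a sample size $m$ gives a probability below $1/e$, the decay is exponential from then on, at the same level. Here $Q_m(u)$ may be any single value obtained by chaining or by simulation.

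The hypotheses cannot simply be dropped. Without log-concavity, take one variable that equals $0$ with probability $1-q$ and is very large otherwise, and let $u=1$. Without a common distribution, take $\xi_i(t)=1_{\{t=i\}}(\cE_i-L)$ and $u=0$. In both cases the mean of $n$ summands exceeds $u$ with probability $1-(1-q)^n$.

\vspace{5mm}

{\bf 5. Examples.} The first example shows why the weights are needed. The other two apply the results to convex bodies and to martingales.

\vspace{2mm}

{\bf A. A field for which the triangle inequality fails to give decay.}
Let $T=\{0,1,\dots,N\}$ and $u=1$. Put
\[
\xi(0)=(\cE-1)/4,\qquad \xi(k)=(1+N^{-2})U_k,\quad 1\le k\le N,
\]
where $\cE$ is standard exponential, the $U_k$ are uniform on $[-1,1]$, and all are independent. The field is centered and log-concave, and
\[
e^{-5}\le Q(1)\le e^{-5}+1/(2N).
\]
As $N\to\infty$, $\max_{k\ge1}\xi(k)\to1$ in $L^1$, so $\bE\sup_t\xi(t)\to1+e^{-5}/4>1$.

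Hence for large fixed $N$, bounding the maximum of the mean by the mean of the maxima gives an estimate of $Q_n(1)$ that tends to $1$. On the other hand, (2) gives $Q_n(1)\le e^{-nh(L)}$ with $L$ as close to $5$ as we please. The point $t=0$ alone shows that the true exponent is at most $h(5)$.

\vspace{2mm}

{\bf B. Means of uniform points of a convex body.}
Let $Y_1,\dots,Y_n$ be independent uniform points of a convex body $B\subset\R^d$. Let $K$ be a closed convex set with
\[
q={\rm vol}(B\setminus K)/{\rm vol}(B)\in(0,1).
\]
Write $K=\bigcap_t\{\ell_t\le0\}$ with countably many affine $\ell_t$. Apply (13) to $\xi(t)=\ell_t(Y)$, with $u=0$ and $\kappa=1/d$. Here $\cE_i=d(1-R_i)$, where $\bP(R_i<r)=r^d$ on $[0,1]$, and $L=d(1-q^{1/d})$. We obtain
\[
\bP\Big(\frac1n\sum_{i=1}^nY_i\notin K\Big)\le\bP\Big(\sum_{i=1}^nR_i<nq^{1/d}\Big)
\le\frac{(d!)^n\,n^{nd}}{(nd)!}\,q^n. \tag{18}
\]
The last step is Dirichlet's integral, after the constraints $R_i\le1$ are dropped.

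The first inequality is an equality when $B$ is a cone and $K$ cuts off its apex parallel to the base. The second is an equality when $q\le n^{-d}$. For $n=2$, the midpoint of two random points misses $K$ with probability at most
\[
4^dq^2\Big/\binom{2d}{d}\le2\sqrt d\,q^2 .
\]
The middle term of (18) tends to $0$ as $n\to\infty$ exactly when $q<(d/(d+1))^d$. This is Gr\"unbaum's constant [8].

\vspace{2mm}

{\bf C. Exponential bounds for martingale fields.}
The exponent in (2) persists for summands that are neither independent nor log-concave, provided that a log-concave field dominates them.

\vspace{2mm}

{\bf Theorem 3.} {\it Let $\xi$ be a log-concave field on a finite or countable set $T$, with $Q(u)=e^{-L}$, $1<L<\infty$. Let $X_1,X_2,\dots$ be fields on $T$ adapted to a filtration $({\cal F}_i)_{i\ge0}$. Suppose that
\[
\bE[\varphi(X_i)\mid{\cal F}_{i-1}]\le\bE\varphi(\xi) \tag{19}
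\]
for all $i$ and all non-negative, coordinatewise non-decreasing convex functions $\varphi$ of finitely many coordinates. Then for every $n\ge1$}
\[
\bP\Big(\sup_{m\ge n}\ \sup_{t\in T}\ \frac1m\sum_{i=1}^mX_i(t)>u\Big)\le e^{-n\,h(L)}. \tag{20}
\]

{\bf Proof.} For $t\notin T_u$, (19) with $\varphi(x)=(x(t)-u)_+$ shows that $X_i(t)\le u$ almost surely.

Take $M$ from Theorem 1 and $\theta=1-1/L$. The functional $e^{\theta M}$ is an increasing limit of functions allowed in (19). So by (11),
\[
\bE[e^{\theta M(X_i)}\mid{\cal F}_{i-1}]\le L .
\]
Therefore
\[
S_m=L^{-m}\exp\Big(\theta\sum_{i\le m}M(X_i)\Big)
\]
is a non-negative supermartingale with $S_0=1$. On the event in (20) we have $\sum_{i\le m}M(X_i)>mL$ for some $m\ge n$, and then $S_m>e^{mh(L)}\ge e^{nh(L)}$. The maximal inequality for non-negative supermartingales gives (20). \hfill$\Box$

\vspace{2mm}

By Cram\'er's theorem for independent exponential variables, the exponent $h(L)$ in (20) cannot be increased.

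As an instance of (19), let $X_i(t)=\langle v_t,\beta_i\rangle$ with $v_t\in\R^d$. Suppose that, conditionally on ${\cal F}_{i-1}$, the vector $\beta_i$ is centered and satisfies $\bP(|\langle v,\beta_i\rangle|>x)\le2e^{-x^2/2}$ for all unit vectors $v$ and all $x\ge0$. By van Handel's comparison theorem [19], (19) then holds with $\xi(t)=c\langle v_t,\gamma\rangle$, where $\gamma$ is a standard Gaussian vector and $c$ is a universal constant.

\vspace{5mm}

\begin{center}
{\bf REFERENCES}
\end{center}

\begin{enumerate}

\item {\sc Aurenhammer F., Hoffmann F., Aronov B.} (1998). Minkowski-type theorems and least-squares clustering. {\it Algorithmica} {\bf 20} 61--76.

\item {\sc Barlow R.E., Proschan F.} (1965). {\it Mathematical Theory of Reliability.} Wiley, New York.

\item {\sc Borell C.} (1974). Convex measures on locally convex spaces. {\it Ark. Mat.} {\bf 12} 239--252.

\item {\sc Borell C.} (1975). Convex set functions in $d$-space. {\it Period. Math. Hungar.} {\bf 6} 111--136.

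\item {\sc Brazitikos S., Chasapis G.} (2024). Sharp estimates for the Cram\'er transform of log-concave measures and geometric applications. arXiv:2405.07253.

\item {\sc Finner H.} (1992). A generalization of H\"older's inequality and some probability inequalities. {\it Ann. Probab.} {\bf 20} 1893--1901.

\item {\sc Fresen D.J.} (2022). Optimal tail comparison under convex majorization. arXiv:2207.01872.

\item {\sc Gr\"unbaum B.} (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. {\it Pacific J. Math.} {\bf 10} 1257--1261.

\item {\sc Hu X., Wang H., Wu X.} (2026). Majorizing measures for canonical processes with log-concave tails. arXiv:2609.13959.

\item {\sc Landau H.J., Shepp L.A.} (1970). On the supremum of a Gaussian process. {\it Sankhy\=a Ser. A} {\bf 32} 369--378.

\item {\sc Ledoux M., Talagrand M.} (1991). {\it Probability in Banach Spaces.} Springer, Berlin.

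\item {\sc Lov\'asz L., Simonovits M.} (1993). Random walks in a convex body and an improved volume algorithm. {\it Random Structures Algorithms} {\bf 4} 359--412.

\item {\sc Oliker V.} (2007). Embedding $S^n$ into $R^{n+1}$ with given integral Gauss curvature and optimal mass transport on $S^n$. {\it Adv. Math.} {\bf 213} 600--620.

\item {\sc Olkin I., Tong Y.L.} (1988). Peakedness in multivariate distributions. In {\it Statistical Decision Theory and Related Topics IV}, Vol. 2, 373--383. Springer, New York.

\item {\sc Ostrovsky E., Rogover E.} (2008). Exact exponential bounds for the random field maximum distribution via the majoring measures (generic chaining). arXiv:0802.0349.

\item {\sc Pr\'ekopa A.} (1973). On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)} {\bf 34} 335--343.

\item {\sc Proschan F.} (1965). Peakedness of distributions of convex combinations. {\it Ann. Math. Statist.} {\bf 36} 1703--1706.

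\item {\sc Talagrand M.} (1994). Sharper bounds for Gaussian and empirical processes. {\it Ann. Probab.} {\bf 22} 28--76.

\item {\sc van Handel R.} (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

\item {\sc Zhang H.} (2026). Weak and strong moments of log-concave measures. arXiv:2611.18867.

\end{enumerate}

\end{document}
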